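# Optimal high-probability regret in best arm identification is attainable with 83 arms, but not with 84

Claude

*Autonomous unpublished manuscript*

## Abstract

Degenne, Nedelec, Calauzènes and Perchet ask for tests that, with probability $1-\delta$, return the best of $K$ arms while obeying bounds on regret and decision time. We study how far these bounds can be improved for Gaussian arms as $\delta\to0$. We find the exact regret constant $G$ of their algorithm UCB$_\alpha$ as $\alpha\to1$; it is up to four times smaller than their bound. If $K\le83$, no $\delta$-PAC algorithm beats $G$ on any problem. If $K\ge84$, one can beat $G$ on some problems, but only by losing on others, so no algorithm is optimal. For the decision time, an optimal algorithm exists only when $K=2$. The same thresholds hold in their non-iid model.

## Introduction

An A/B test is usually run once, so its cost should be controlled with the same confidence as its conclusion. This is the criterion of Degenne et al. [1], who give upper bounds for it and no lower bounds.

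When costs are measured in expectation, a single algorithm attains the best constant on every problem, for any number of arms. We show that this fails for the criterion of [1], and we find exactly where it fails at both ends of the trade-off between regret and time.

### Regret and decision time with high probability

*Framework.* Arm $k\in[K]$ gives independent $\mathcal N(\mu_k,\sigma^2)$ rewards, with $\sigma$ known. A *problem* is a vector $\mu\in\mathbb R^K$ with a unique largest coordinate, which we label $1$ in the analysis. Let $\Delta_k=\mu_1-\mu_k$, let $n_k(t)$ count the pulls of arm $k$, and let $R(t)=\sum_k\Delta_kn_k(t)$ be the regret. We write $L=\log(1/\delta)$.

An algorithm takes $\delta$ as input, samples adaptively, stops at a time $\tau$ and returns an arm $\hat\imath$. It may be randomized. It is *$\delta$-PAC* if, for every $\delta$ and every problem, it stops and returns the best arm with probability at least $1-\delta$.

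*Objective.* The leading constants of the best guarantees satisfied by an algorithm $\mathcal A$ are
$$g_{\mathcal A}(\mu)=\inf\{g:\ \mathbb P_\mu(R(\tau)>gL)\le\delta\text{ for all small }\delta\},$$
$$f_{\mathcal A}(\mu)=\inf\{f:\ \mathbb P_\mu(\tau>fL)\le\delta\text{ for all small }\delta\}.$$
Let $g^*(\mu)$ and $f^*(\mu)$ be their infima over all $\delta$-PAC algorithms, including those designed with $\mu$ in mind. A $\delta$-PAC algorithm is *regret-optimal* if $g_{\mathcal A}=g^*$ on every problem, and *time-optimal* if $f_{\mathcal A}=f^*$ on every problem. The failure probability $\tilde\delta=O(\delta L)$ allowed in [1] gives the same constants after reparametrization.

### Literature review

*Costs in expectation.* Optimal algorithms exist for every $K$, both for the decision time [2] and for the regret. For the latter, Yang, Tan and Jin [3] obtain the constant $I^*=\sum_{k\ge2}2\sigma^2/\Delta_k$. Qin and Russo [4] describe the frontier between expected length and expected regret.

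*Costs with high probability.* Classical sample complexity bounds [5, 6] hold with probability $1-\delta$ but do not have sharp constants. For the regret, the usual change of measure [7] gives $g^*\ge I^*$, a factor four below the bound of [1]. Fan and Glynn [8] study regret tails beyond the logarithmic scale. Lalitha and Javidi [9] treat exponentially unlikely overruns when testing two simple hypotheses, with no choice of arm.

*Non-existence of optimal algorithms.* In the fixed budget setting, no algorithm has the best error exponent on all Gaussian problems. Degenne [10] proved this for large $K$, and Goldberger [11] for $K\ge3$. They compare problems at a common budget, whereas here the confidence is common and the algorithm chooses when to stop. To our knowledge, the question has not been addressed for the criterion of [1].

*Techniques.* Our lower bound alters the reward distributions during the run, as does the simulator of [12]. It interpolates between hypotheses separately for each action, an idea from converses for adaptive channel discrimination [13]. Our constructions use finitely many large batches, as in [14].

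## 1 Optimal Regret and Decision Time with K Arms

Let $\varepsilon_n=\sqrt{\frac{2\sigma^2}{n}\log\frac{8Kn^2}{\delta}}$. After one pull of each arm, UCB$_\alpha$ pulls the arm maximizing $\hat\mu_k+\alpha\varepsilon_{n_k}$. It stops and returns $i$ as soon as $\hat\mu_i-\varepsilon_{n_i}>\hat\mu_j+\varepsilon_{n_j}$ for all $j\neq i$. This is the algorithm of [1], with a different lower-order term in $\varepsilon_n$. As $\alpha\to1$, the main term of their regret bound is $4I^*L$.

The exact constant is
$$G(\mu)=2\sigma^2\min_{0<s<\Delta_{\min}}\Big\{\frac1s+\sum_{k\ge2}\frac1{\Delta_k-s}\Big\}.$$
From now on $s$ is the minimizer and $x_k=s/(\Delta_k-s)$. The first-order condition, which characterizes $s$, is $\sum_{k\ge2}x_k^2=1$.

**Theorem 1.** *Let $\alpha=\alpha_\delta\in(1,2]$ tend to $1$, with $\alpha-1\ge1/L$ for small $\delta$. Then UCB$_\alpha$ is $\delta$-PAC and $g_{\mathrm{UCB}_\alpha}\le G$. With probability at least $1-\delta$, it stops within $O(L/(\alpha-1)^2)$ steps.*

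No algorithm improves on this bound at one problem without exceeding it at another.

**Theorem 2.** *For every $K$, a $\delta$-PAC algorithm with $g_{\mathcal A}\le G$ on all problems has $g_{\mathcal A}=G$ on all problems.*

It remains to decide when $G$ can be beaten at all. For $U\subseteq\{2,\dots,K\}$, let $b_U=(\sum_{j\in U}x_j^2)^{1/2}$, and consider the condition
$$\sum_{j\in U}\Delta_jx_j^2\le\Delta_h(1+b_U)^2\qquad\text{for all }U\text{ and all }h\in\{2,\dots,K\}\setminus U.\tag{$\star$}$$

**Theorem 3.** *Let $\mu$ be any problem.*

*(a) If $(\star)$ holds, then $g^*(\mu)=G(\mu)$. More precisely, there is a constant $C=C(\mu)$ such that, for small $\delta$, every $\delta$-PAC algorithm satisfies*
$$\mathbb P_\mu\big(R(\tau)\ge G(\mu)(L-C\sqrt L)\big)\ge2\delta.$$

*(b) If $(\star)$ fails, then $\frac78G(\mu)\le g^*(\mu)<G(\mu)$.*

Together, these theorems give our main result.

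**Theorem 4.** *A regret-optimal algorithm exists if and only if $K\le83$. In that case the algorithm of Theorem 1 is one.*

*Proof.* Let $K\le83$, so that $|U|\le81$ in $(\star)$, and write $b=b_U$. Since $\Delta_k=s(1+1/x_k)$, the inequality in $(\star)$ reads
$$\sum_{j\in U}x_j+b^2\le(1+1/x_h)(1+b)^2.\tag{1}$$
By Cauchy–Schwarz, $\sum_Ux_j\le9b$, so it suffices to show that $x_h(7b-1)\le(1+b)^2$. We may assume $7b>1$. From $x_h^2+b^2\le1$ we get $4x_h\le5-3b$, and
$$4(1+b)^2-(5-3b)(7b-1)=(5b-3)^2\ge0.$$
Thus $(\star)$ always holds, and Theorems 1 and 3(a) give optimality.

Now let $N=K-2\ge82$, and take
$$\Delta_2=\tfrac94,\qquad\Delta_3=\dots=\Delta_K=1+\tfrac53\sqrt N.\tag{2}$$
Then $s=1$, $x_2=4/5$, and $x_j=3/(5\sqrt N)$ for $j\ge3$. For $h=2$ and $U=\{3,\dots,K\}$, the inequality in $(\star)$ reads $\frac9{25}(1+\frac53\sqrt N)\le\frac{144}{25}$, that is, $N\le81$. It fails, so $g^*<G$ on this problem. A regret-optimal algorithm would satisfy $g_{\mathcal A}\le G$ everywhere by Theorem 1, strictly here. This contradicts Theorem 2. ∎

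At the other end of the trade-off, optimality is lost much sooner.

**Theorem 5.** *A time-optimal algorithm exists if and only if $K=2$.*

Theorems 1, 2, 3 and 5 are proved in the appendices.

### 1.1 Why pull an arm that is almost ruled out? A proof sketch

Take $\sigma=1$. A guarantee at level $\delta$ must cover every deviation of the data whose large-deviation cost is at most $L$. For UCB, the worst such deviation raises every suboptimal arm by the same amount $s$. Arm $k$ is then pulled $2L/(\Delta_k-s)^2$ times and uses a share $x_k^2$ of the budget $L$.

Suppose this is happening. Each arm of $U$ lacks a fraction $\epsilon$ of the evidence needed to rule it out, and the other arms are essentially settled. The remaining budget is $\epsilon b_U^2L$. Finishing in the usual way costs a regret of $\frac{2\epsilon L}{s^2}\sum_U\Delta_jx_j^2$.

The algorithm could instead *audit* a settled arm $h$ by drawing a new batch from it. The remaining budget is too small to keep a long batch raised by $s$, so the new batch must disagree with the old one. Such a disagreement is unlikely under every problem. It therefore counts as evidence against all wrong answers at once.

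A long enough audit costs $\frac{2\epsilon L}{s^2}\Delta_h(1+b_U)^2$. Condition $(\star)$ says that no audit is profitable. The lower bound shows that, in that case, no other strategy is profitable either.

## 2 Extension to the non-iid setting

In the unit model of [1], one unit is allocated at each step and stays in its population. In the Gaussian version, a unit of population $k$ has a hidden value drawn from $\mathcal N(\mu_k,\sigma_r^2)$, with $\sigma_r>0$. At every step, each unit present reveals its value plus fresh $\mathcal N(0,\sigma_\varepsilon^2)$ noise. Both variances are known. Time and regret are counted in allocated units.

**Proposition 6.** *The pairs of functions $(f_{\mathcal A},g_{\mathcal A})$ attained by $\delta$-PAC algorithms are the same in the unit model and in the iid model with $\sigma=\sigma_r$. In particular, the thresholds of Theorems 4 and 5 are unchanged.*

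*Proof.* The iid model simulates the unit model by treating each reward as a hidden value and adding noise.

Conversely, let $m=\lceil\sqrt L\rceil$ and $A=1+\lceil m\sigma_\varepsilon^2/\sigma_r^2\rceil$. Split each population into consecutive blocks of $m+1$ units. Average the first $A$ observations of all units of a block. The result is Gaussian with mean $\mu_k$ and variance at most $\sigma_r^2/m$. Add independent noise to make the variance exactly $\sigma_r^2/m$. Adding the residuals $Z_i-\bar Z$ of $m$ independent $\mathcal N(0,\sigma_r^2)$ variables then produces $m$ independent $\mathcal N(\mu_k,\sigma_r^2)$ rewards.

Serve an iid algorithm from queues of these rewards, as is done for delayed feedback [15]. When the requested queue is empty, allocate units to that population until its next block is ready. Serving $n_k$ requests takes between $n_k$ and $(1+1/m)n_k+m+1+A$ units, so both constants are preserved. ∎

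## 3 Examples

If $\Delta_{\max}\le4\Delta_{\min}$, then $(\star)$ holds for every $K$, because $4b_U^2\le(1+b_U)^2$. In particular, when all gaps equal $\Delta$,
$$g^*=G=\frac{2\sigma^2}{\Delta}\big(1+\sqrt{K-1}\big)^2.$$
In units of $\sigma^2/\Delta$, the constants compare as follows.

| $K$ | In expectation [3] | With probability $1-\delta$ (exact) | Main term in [1] |
|---|---|---|---|
| 2 | 2 | 8 | 8 |
| 5 | 8 | 18 | 32 |
| 10 | 18 | 32 | 72 |
| 82 | 162 | 200 | 648 |

An audit needs unequal gaps. In problem (2) with $K=84$, one arm is about seven times cheaper to pull than the other 82 suboptimal arms.

## 4 Conclusion

With at most 83 arms, slightly inflated UCB has the best possible high-probability regret constant on every Gaussian problem. With more arms, no algorithm does, although none beats UCB by more than one eighth. For the decision time, optimality is lost at three arms.

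These thresholds concern Gaussian arms with a common variance, and a single level $\delta$ for the answer and the cost. We do not determine $g^*$ exactly when $(\star)$ fails, the size of the loss in Theorem 5, or the interior of the trade-off.

## Appendix A. Concentration and change of measure

By scaling, we take $\sigma=1$ throughout. For $k\ge2$, put $a_k=2/\Delta_k$ and $\theta_k=s/\Delta_k$. Let $\eta=2/s$, so that $\eta>a_k$. Expanding each square gives, for all $y=(y_k)_{k\ge2}$,
$$\sum_ka_k(1+y_k)^2=G-\eta(1-\|y\|^2)-\sum_k(\eta-a_k)(y_k-x_k)^2.\tag{3}$$
Hence $G$ is the maximum of the left side on the unit ball, attained only at $y=x$.

We use the standard tail bound
$$\mathbb P(\chi^2_J\ge2u)\le C_Ju^{J/2}e^{-u}\qquad(u\ge1).\tag{4}$$

Let $\pi_t$ be the arm pulled at step $t$. Let $Q$ be the law of the run when the $t$-th reward $Y_t$ is conditionally $\mathcal N(m_t,1)$, where $m_t$ is determined by the past and by $\pi_t$. For $\lambda\in\mathbb R^K$, set
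$$I_\lambda(t)=\tfrac12\sum_{i\le t}(m_i-\lambda_{\pi_i})^2.$$

**Lemma 7.** *Let $T$ be a stopping time and $\ell,c>0$. If $A\in\mathcal F_T$ and $A\subseteq\{T<\infty,\ I_\lambda(T)\le\ell\}$, then*
$$Q(A)\le e^{\ell+c}\,\mathbb P_\lambda(A)+2\ell/c^2.$$

*Proof.* Let $M_t=\sum_{i\le t}\mathbf 1\{I_\lambda(i)\le\ell\}(m_i-\lambda_{\pi_i})(Y_i-m_i)$. Since $I_\lambda(i)$ is known before $Y_i$ is drawn, $M$ is a $Q$-martingale with $\mathbb E_QM_t^2\le2\ell$. Doob's inequality gives $Q(\sup_tM_t>c)\le2\ell/c^2$. On $A$, the log-likelihood ratio of $Q$ to $\mathbb P_\lambda$ at time $T$ equals $I_\lambda(T)+M_T$. ∎

**Lemma 8.** *Let $\mathcal A$ be $\delta$-PAC and let $\nu$ be a problem with best arm $1$. Consider two cases:*

- *(regret) $g_{\mathcal A}(\nu)<\infty$ and $\mathcal K=\{2,\dots,K\}$;*
- *(time) $f_{\mathcal A}(\nu)<\infty$ and $\mathcal K=[K]$.*

*In each case there is $n\in[0,\infty)^{\mathcal K}$ with the following property. If $\mu$ agrees with $\nu$ outside $\mathcal K$ and $\frac12\sum_{\mathcal K}n_k(\mu_k-\nu_k)^2<1$, then $1$ is the unique best arm of $\mu$. Moreover, $g_{\mathcal A}(\mu)\ge\sum_kn_k\Delta_k(\mu)$ in the regret case, and $f_{\mathcal A}(\mu)\ge\sum_kn_k$ in the time case.*

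*Proof.* For a set $O$, let $A_O=\{\tau<\infty,\ \hat\imath=1,\ (n_k(\tau)/L)_{k\in\mathcal K}\in O\}$. Some compact set $O$ has $\mathbb P_\nu(A_O)\to1$. By compactness, there is a point $n$ all of whose neighborhoods $O$ satisfy $\limsup_{\delta\to0}\mathbb P_\nu(A_O)>0$.

Take $Q=\mathbb P_\nu$ and $\mu$ as in the statement. If $O$ is small, then $I_\mu(\tau)\le(1-\gamma)L$ on $A_O$, for some $\gamma>0$. Lemma 7 with $c=\gamma L/2$ gives $\mathbb P_\mu(A_O)>\delta$ along a sequence $\delta\to0$.

So $\mu$ cannot be a problem whose best arm differs from $1$. Ties at the top are also excluded, since a small increase of a coordinate $j\ge2$ would turn a tie into such a problem. Shrinking $O$ gives the two bounds. ∎

## Appendix B. UCB$_\alpha$: proofs

**Proof of Theorem 1.** Let $\hat\mu_k(n)$ be the mean of the first $n$ rewards of arm $k$. With probability at least $1-\delta/2$, we have $|\hat\mu_k(n)-\mu_k|\le\varepsilon_n$ for all $k$ and $n$. Work on this event, on which any answer is correct.

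If arm $k\ge2$ is pulled after $n\ge1$ pulls, then
$$\hat\mu_k(n)+\alpha\varepsilon_n\ge\mu_1.\tag{5}$$
So $\Delta_k\le3\varepsilon_n$. This bounds $n$, and gives $n\le CL$ for small $\delta$.

The stopping argument is that of [1]. If arm $1$ is pulled after the initial round, its index is maximal, and $\hat\mu_1-\varepsilon_{n_1}\le\hat\mu_k+\varepsilon_{n_k}$ for some $k\ge2$. Subtracting gives $(\alpha+1)\varepsilon_{n_1}\ge(\alpha-1)\varepsilon_{n_k}$. Hence the algorithm stops. Since $\varepsilon_{n_k}$ stays bounded away from zero as $\delta\to0$, we get $n_1=O(L/(\alpha-1)^2)$.

For the regret, fix $\gamma>0$ and let $y_k(n)=\sqrt{n/(2L)}\,|\hat\mu_k(n)-\mu_k|$, with $y_k(0)=0$. By (4) and a union bound, all tuples with $n_k\le CL$ satisfy $\sum_{k\ge2}y_k(n_k)^2\le1+\gamma$, except with probability $\delta^{1+\gamma-o(1)}\le\delta/2$.

At the last pull of arm $k$, inequality (5) gives $\Delta_kn\le La_k(1+o(1)+y_k(n))^2$. Summing and using (3), we obtain $R(\tau)\le(G+\eta\gamma+o(1))L$. ∎

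**Proof of Theorem 2.** Let $\nu$ be a problem with gaps $d_k$, and take $n$ from the regret case of Lemma 8. We first show that $n_k=2/d_k^2$.

Raising $\nu_k$ to $\nu_1$ creates a tie, so $n_k\ge2/d_k^2$. Next, let $u_0=(2/\sum_kn_k)^{1/2}$ and lower every suboptimal arm by $u\in(0,u_0)$. Call the new problem $\mu'$. Lemma 8, the hypothesis and the definition of $G$ give
$$\sum_kn_k(d_k+u)\le g_{\mathcal A}(\mu')\le G(\mu')\le\frac2u+\sum_k\frac2{d_k}.$$
Letting $u\to u_0$ yields $\sum_kn_kd_k\le\sum_k2/d_k$. Therefore $n_k=2/d_k^2$ for all $k$.

Now let $\mu$ be arbitrary, and form $\nu$ by raising every suboptimal arm by $u\in(0,s)$. Then $\frac12\sum_kn_ku^2=\sum_ku^2/(\Delta_k-u)^2<1$. So Lemma 8 gives $g_{\mathcal A}(\mu)\ge\sum_k2\Delta_k/(\Delta_k-u)^2$. As $u\to s$, the right side tends to $\sum_ka_k(1+x_k)^2=G(\mu)$. ∎

## Appendix C. Lower bounds: proofs

**Lemma 9.** *For $k\ge2$, let $\tilde\theta_k\in[0,1)$, $\tilde x_k=\tilde\theta_k/(1-\tilde\theta_k)$ and $v_k=a_k(1+\tilde x_k)^2$. Let $w_k\ge\tilde x_k^2$ satisfy $\sum_kw_k\le1$. Write $V=\sum_kv_k$, $v_U=\sum_Uv_j$ and $w_U=\sum_Uw_j$. Suppose that*
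$$\tilde\theta_h^2\,v_U\le a_h(1+\sqrt{w_U})^2\qquad\text{for all }U\text{ and all }h\ge2\text{ outside }U.\tag{6}$$
*Then there is $C=C(\mu)$ such that, for small $\delta$, every $\delta$-PAC algorithm has $\mathbb P_\mu(R(\tau)\ge V(L-C\sqrt L))\ge2\delta$.*

*Proof.* Let $D=\Delta_{\max}^2/2$, $c=2\sqrt{KL}$ and $\ell=L-c-D-\log(2K+4)$, which is positive for small $\delta$. Put $\nu_1=\mu_1$ and $\nu_k=\mu_k+\tilde\theta_k\Delta_k$. Let $\lambda^j$ be $\nu$ with its $j$-th coordinate raised to $\mu_1$, and write $I_j=I_{\lambda^j}$.

*Construction of $Q$.* At step $t$, let $U=\{j\ge2:I_j(t-1)<\ell\}$ and $b=\sqrt{w_U}$. If arm $k$ is pulled, set
$$m_t=\begin{cases}\nu_k&\text{if }k=1\text{ or }k\in U,\\[2pt] \mu_k+\dfrac b{1+b}\,\tilde\theta_k\Delta_k&\text{otherwise.}\end{cases}$$

*Two inequalities.* Writing $dI$ for the increment at step $t$, we claim that
$$dI_\mu\le\sum_{j\in U}w_j\,dI_j,\qquad\sum_{j\in U}v_j\,dI_j\le\Delta_k.\tag{7}$$

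- If $k=1$, all increments vanish.
- If $k\in U$, then $dI_k=(1-\tilde\theta_k)^2\Delta_k^2/2$ and the other $dI_j$ vanish. Here $dI_\mu=\tilde x_k^2\,dI_k$ and $v_k\,dI_k=\Delta_k$.
- Otherwise, $dI_j=\tilde\theta_k^2\Delta_k^2/(2(1+b)^2)$ for every $j\in U$, and $dI_\mu$ is $b^2$ times this number. The second inequality follows from (6).

Every $dI_j$ is at most $D$. Summing (7) over time shows that, on every run,
$$I_\mu(t)\le\ell+D,\qquad R(t)\ge\sum_jv_j\min\{I_j(t),\ell\}.\tag{8}$$

*Change of measure.* Let $A_t=\{\tau\le t,\ \hat\imath=1,\ R(\tau)<V\ell\}$, where $R$ is computed with the gaps of $\mu$. By (8), on $A_t$ some $j$ has $I_j(\tau)<\ell$. Also $\mathbb P_{\lambda^j}(A_t)\le\delta$, because $A_t$ depends on at most $t$ rewards and $\lambda^j$ is a limit of problems with best arm $j$.

Apply Lemma 7 at time $\tau\wedge t$, to each $A_t\cap\{I_j(\tau)<\ell\}$ with $\lambda^j$, and to $A_t^c$ with $\mu$. These $K$ events cover the whole space, so
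$$1\le e^{\ell+D+c}\big((K-1)\delta+\mathbb P_\mu(A_t^c)\big)+\frac{2KL}{c^2}=\frac{(K-1)\delta+\mathbb P_\mu(A_t^c)}{(2K+4)\delta}+\frac12.$$
Thus $\mathbb P_\mu(A_t^c)\ge3\delta$. Let $t\to\infty$ and subtract the probability of not returning arm $1$. This leaves $\mathbb P_\mu(R(\tau)\ge V\ell)\ge2\delta$. ∎

**Proof of Theorem 3(a).** Take $\tilde\theta=\theta$ and $w_k=x_k^2$. Then $\tilde x=x$, $V=G$, and (6) is $(\star)$. Theorem 1 gives the matching upper bound. ∎

**Proof of the lower bound in Theorem 3(b).** Condition (6) and the ratio $V/G$ are unchanged when all $a_k$ are divided by $\eta$. We may therefore compute with $a_k=\theta_k$ and $G=1+\sum_kx_k$. Since (1) fails for some $(U,h)$, we have $\sum_Ux_j>1+1/x_h$. Hence $G>2+x_h+1/x_h\ge4$.

Let $\tilde\theta_k=\min\{\theta_k,\sqrt{\theta_k/B}\}$, where $B$ is the smallest number at least $4G/9$ for which $\|\tilde x\|^2\le3/4$. Let $w_k=\tilde x_k^2+v_k/(4V)$. With $r=\sqrt{v_U/V}\le1$,
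$$\frac{v_U}{(1+\sqrt{w_U})^2}\le\frac{Vr^2}{(1+r/2)^2}\le\frac{4V}9\le B,$$
so (6) holds. It remains to bound $G-V$.

*Case $B>4G/9$.* Then $\|\tilde x\|^2=3/4$. Since $\theta_k(2+x_k+\tilde x_k)\le2x_k$,
$$G-V=\sum_k\theta_k(x_k-\tilde x_k)(2+x_k+\tilde x_k)\le2\sum_k(x_k^2-\tilde x_k^2)=\tfrac12\le G/8.$$

*Case $B=4G/9$.* Consider an arm with $q=\tilde\theta_k/\theta_k<1$, so that $1/\theta_k=Bq^2$. As $\theta_k\le1/2$, its contribution to $G-V$ is
$$Bx_k^2q^2\Big(1-\frac{(1-\theta_k)^2}{(1-q\theta_k)^2}\Big)\le Bx_k^2\cdot\frac{q(1-q)}{(2-q)^2}\cdot q(3-q)\le Bx_k^2\cdot\frac18\cdot2.$$
Summing gives $G-V\le B/4=G/9$. ∎

## Appendix D. Audits: proofs

Fix a problem $\mu$, and let $\mathrm{Alt}=\{\lambda:\lambda_j\ge\lambda_1\text{ for some }j\ge2\}$. Let $c_k=\Delta_k$ in the *regret case* and $c_k=1$ in the *time case*.

A *plan* is a deterministic measurable rule that requests a bounded number of batches. Batch $i$ consists of an arm $k_i$ and a length $t_i>0$ from a fixed finite set, both chosen from the earlier answers. Its answer is a real number $X_i$. The *energy* of $\lambda$ is
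$$E(\lambda)=\tfrac12\sum_it_i(X_i-\lambda_{k_i})^2.$$

A run is *admissible* if it ends with $E(\mu)\le1$. A plan is *valid* if every admissible run ends with $E\ge1$ on Alt. Its *cost* is the supremum of $\sum_ic_{k_i}t_i$ over admissible runs. Let $W(\Delta)$ be the infimum of the costs of valid plans.

**Lemma 10.**

*(a) We have $g^*(\mu)\le W(\Delta)$ in the regret case and $f^*(\mu)\le W(\Delta)$ in the time case.*

*(b) In the time case, if $q>0$ and $\Delta'\ge q\Delta$ coordinatewise, then $W(\Delta')\le W(\Delta)/q^2$.*

*(c) In the regret case, $W(\Delta)$ is at most the cost of any plan that never samples arm $1$ and is valid for the smaller set $\mathrm{Alt}\cap\{\lambda_1=\mu_1\}$.*

*Proof.* (a) Take a valid plan with at most $J$ batches, and let $\Lambda=L+\sqrt L$. Answer batch $i$ with the mean of $\lceil t_i\Lambda\rceil$ fresh rewards. If the run is admissible, return arm $1$. Otherwise, run UCB$_\alpha$ afresh at level $\delta/2$.

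Under any $\lambda$, the variable $2\Lambda E(\lambda)$ is stochastically dominated by $\chi^2_J$. By (4), $\mathbb P_\lambda(E(\lambda)\ge1)\le\delta/2$ for all $\delta\le\delta_0(J)$. For larger $\delta$, skip the plan. The algorithm is then $\delta$-PAC, by validity. For small $\delta$, under $\mu$, it ends with an admissible run with probability at least $1-\delta/2$.

(b) Let $\mu'$ have gaps $\Delta'$. Divide all lengths by $q^2$, and pass an answer $X'$ from arm $k$ to the original plan as $\mu_k+(X'-\mu'_k)/q$. The new energy of $\lambda'$ is the old energy of $\mu+(\lambda'-\mu')/q$. This map sends $\mu'$ to $\mu$ and Alt into Alt.

(c) Use the same rescaling with $\mu'=\mu$ and $q<1$, and let $\zeta=(1-q)\Delta_{\min}$. Admissible runs now have $E(\lambda)\ge1$ whenever $\lambda_j\ge\mu_1-\zeta$ for some $j\ge2$. Add a batch of length $8/\zeta^2$ on arm $1$, which costs nothing. It ensures $E(\lambda)\ge1$ whenever $\lambda_1\le\mu_1-\zeta$. These two cases cover Alt. Finally, let $q\to1$. ∎

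We now treat both cases together.

- In the time case, the plan starts with a batch of some length $n_1$ on arm $1$, with answer $\bar X_1$. We put $r_1=\sqrt{2/n_1}$ and require $2r_1<\Delta_{\min}$.
- In the regret case, we use Lemma 10(c). We restrict Alt to $\lambda_1=\mu_1$, put $r_1=0$ and $\bar X_1=\mu_1$, and omit arm $1$ from all sums and from the vector $y$ below.

Let $\mathbb B=\{y\ge0:\|y\|\le1\}$. For $j\ge2$, let $m_j(y)$ be the unique solution $t$ of
$$\Delta_j=y_1r_1+y_j\sqrt{2/t}+\sqrt{r_1^2+2/t}.\tag{9}$$
Put $\Phi=\sum_{j\ge2}c_jm_j$ and $S=c_1n_1+\max_{\mathbb B}\Phi$. Since $\Phi$ increases strictly in each coordinate, its maximizers have norm $1$.

**Lemma 11.** *We have $W\le S$. Suppose further that $\Phi$ has a unique maximizer $y^*$ on $\mathbb B$, and put*
$$n_j=m_j(y^*),\qquad\nu_1=\mu_1-y_1^*r_1,\qquad\nu_j=\mu_j+y_j^*\sqrt{2/n_j}.$$
*Take $p_1=n_1$, lengths $p_j\in(0,n_j)$, an arm $h$ and $w>0$ such that $\sum_kc_kp_k+c_hw<S$. Define*
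$$E_X(\lambda)=\tfrac12\sum_kp_k(\nu_k-\lambda_k)^2+\tfrac w2(X-\lambda_h)^2.$$
*If $\inf_{\mathrm{Alt}}E_X>1$ for every $X$ with $E_X(\mu)\le1$, then $W<S$.*

*Proof.* *The sequential plan.* Let $\bar X_j(t)$ be the length-weighted mean of the answers of arm $j$ up to total length $t$. Call arm $j$ *cleared* when
$$\bar X_1-\bar X_j(t)\ge\sqrt{r_1^2+2/t}.$$
By Cauchy–Schwarz, this implies $E(\lambda)\ge1$ whenever $\lambda_j\ge\lambda_1$. Sample each arm in batches of length $O(1/J)$ until it is cleared, and abandon the run as soon as $E(\mu)>1$. An uncleared arm is only sampled while $t\le\max_{\mathbb B}m_j$, so this is a valid plan.

On an admissible run, let $t_j$ be the last length at which arm $j$ was not cleared, possibly $0$. Put
$$y_1=(\mu_1-\bar X_1)_+/r_1,\qquad y_j=\sqrt{t_j/2}\,(\bar X_j(t_j)-\mu_j)_+.$$
Then $y\in\mathbb B$ and $t_j\le m_j(y)$. So the cost is at most $S+O(1/J)$, which proves $W\le S$.

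*Adding the audit.* The relevant values of $X$ are bounded, and $\inf_{\mathrm{Alt}}E_X$ is continuous in $(\nu,X)$. So the hypothesis on $E_X$ remains true when $\nu$ is replaced by any point of some neighborhood $O$ of $\nu$.

Use batches of length $p_j/J$, and first sample each arm $j$ until it is cleared or reaches length $p_j$. If all arms reach $p_j$ and the vector of means lies in $O$, request one batch of length $w$ on arm $h$ and end. Otherwise continue the sequential plan. Replacing answers by their means only lowers energies, so the new plan is valid. Its audited runs cost $\sum_kc_kp_k+c_hw<S$.

Suppose that, for every $J$, some admissible run without audit costs at least $S-1/J$. Along these runs, $\Phi(y)\to\max_{\mathbb B}\Phi$. Hence $y\to y^*$ and $t_j\to n_j>p_j$. The decomposition of a sum of squares gives, for large $J$,
$$1\ge\tfrac{n_1}2(\bar X_1-\mu_1)^2+\sum_{j\ge2}\Big[\tfrac{t_j}2\big(\bar X_j(t_j)-\mu_j\big)^2+\tfrac{p_j}2\big(\bar X_j(p_j)-\bar X_j(t_j)\big)^2\Big].$$
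The positive parts that define $y$ already contribute $\|y\|^2\to1$, so everything else tends to $0$. Thus $\bar X_1\to\nu_1$ and $\bar X_j(p_j)\to\nu_j$. For large $J$ the run was therefore audited, a contradiction. So for some $J$ the plan costs less than $S$. ∎

**Proof of the strict inequality in Theorem 3(b).** In the regret case, $\Phi(y)=\sum_ja_j(1+y_j)^2$. By (3), we have $S=G$, the unique maximizer is $x$, $n_j=2x_j^2/s^2$ and $\nu_j=\mu_j+s$.

Let $(U,h)$ violate $(\star)$ and put $b=b_U$. Choose $v>1+b$ with $\Delta_hv^2<\sum_U\Delta_jx_j^2$. For small $\epsilon>0$, take
$$p_j=(1-\epsilon)n_j\ \ (j\in U),\qquad p_j=(1-\epsilon^2)n_j\ \ (j\notin U),\qquad w=2\epsilon v^2/s^2.$$
Then
$$\sum_j\Delta_jp_j+\Delta_hw\le G-\frac{2\epsilon}{s^2}\Big(\sum_U\Delta_jx_j^2-\Delta_hv^2\Big)<G.$$

Suppose $E_X(\mu)\le1$. Then $\frac w2(X-\mu_h)^2\le\epsilon b^2+\epsilon^2$. Hence $X<\nu_h$ and
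$$\tfrac w2(\nu_h-X)^2\ge\epsilon\big(v-\sqrt{b^2+\epsilon}\big)^2.$$

Let $\lambda_j\ge\mu_1$ for some $j\ge2$, so that $\frac{p_j}2(\nu_j-\lambda_j)^2\ge1-\epsilon$.

- If $j=h$, the last term of $E_X(\lambda)$ is at least $\frac w2(\nu_h-X)^2$.
- If $j\ne h$, the two terms involving $\lambda_h$ sum to at least $\frac{p_h}{p_h+w}\cdot\frac w2(\nu_h-X)^2$.

In both cases $E_X(\lambda)\ge1-\epsilon+\epsilon\big((v-b)^2-o(1)\big)$, uniformly in $X$ and $\lambda$. This exceeds $1$ for small $\epsilon$. Lemmas 10 and 11 give $g^*(\mu)<G(\mu)$. ∎

## Appendix E. Decision time: proof of Theorem 5

**Two arms.** Sample alternately and stop when $|\hat\mu_1(n)-\hat\mu_2(n)|>\sqrt2\,\varepsilon_n$, as in the ETC algorithm of [1]. With probability at least $1-\delta$, this difference always lies within $\sqrt2\,\varepsilon_n$ of $\Delta=\Delta_2$. So the algorithm is $\delta$-PAC and $f_{\mathcal A}\le32/\Delta^2$.

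Conversely, let $Q$ have means $(\mu_1-\Delta/4,\mu_2+\Delta/4)$, and let $\lambda$ be the tie at the midpoint. Each pull adds $\Delta^2/32$ to both $I_\mu$ and $I_\lambda$. Take $t=\lfloor32(1-\gamma)L/\Delta^2\rfloor$ and $A=\{\tau\le t,\ \hat\imath=1\}$. Lemma 7 with $c=\gamma L/2$ gives first $Q(A)\to0$, and then $\mathbb P_\mu(A^c)>2\delta$ for small $\delta$. Hence $f^*=32/\Delta^2$.

**Three or more arms.** Suppose that $\mathcal A$ is time-optimal, so that $f_{\mathcal A}\le W$ everywhere.

*Step 1: the counts of $\mathcal A$ on one problem.* A plan with one batch per arm is valid if its lengths satisfy $2/t_1+2/t_j\le\Delta_j^2/4$ for all $j\ge2$. Consequently,
$$W(\Delta_2,M,\dots,M)\le32/\Delta_2^2+16K/M^2\qquad(\Delta_2\le M).\tag{10}$$

For $M\ge4$, apply the time case of Lemma 8 to a problem with gaps $\Delta^0=(2,M,\dots,M)$. This gives a vector $n$ depending on $M$. Arm $1$ is best throughout the ellipsoid of that lemma. So all $n_k$ are positive and, with $r_k=\sqrt{2/n_k}$,
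$$d_j:=\sqrt{r_1^2+r_j^2}\le\Delta^0_j.$$

For $y\in\mathbb B$ and $q<1$, raise arm $1$ by $qy_1r_1$ and lower each arm $j$ by $qy_jr_j$. Apply Lemmas 8 and 10(b), and let $q\to1$. We obtain
$$|n|:=\sum_kn_k\le W(\Delta)\qquad\text{whenever }0<\Delta_j\le\Delta^0_j+y_1r_1+y_jr_j\text{ for all }j\ge2.\tag{11}$$

The choice $y=(r_1,r_2,0,\dots,0)/d_2$, together with (10), gives
$$8/d_2^2\le n_1+n_2\le|n|\le32/(2+d_2)^2+16K/M^2.$$
Since $d_2\le2$, it follows that $d_2\to2$ and $n\to(1,1,0,\dots,0)$ as $M\to\infty$.

We now construct gaps that violate (11).

*Step 2: a problem on which the sequential plan costs $|n|$.* Let $e_j=r_1^2/d_j$ and $\varphi_j=r_j^2/d_j$. For $\kappa>0$, define $\xi_j>0$ by $\xi_j(1+\xi_j)\varphi_j^2=\kappa$, and put
$$z_j=\xi_j\varphi_j,\qquad z_1=\sum_{j\ge2}\xi_je_j,\qquad y_k^*=z_k/r_k.$$
Choose $\kappa$ so that $\|y^*\|=1$. Let $\mu$ have gaps $\Delta_j=d_j+z_1+z_j$. Then (11) applies to $\Delta$.

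Let $M\to\infty$. We have $e_2,\varphi_2\to1$, and $y_2^*\le1$ keeps $\kappa$ bounded. For $j\ge3$, we have $\varphi_j\to\infty$ and $e_j\to0$, so $y_j^*\le\xi_j\to0$. Therefore
$$y^*\to y^\circ:=(1,1,0,\dots,0)/\sqrt2,\qquad\Delta_2\to4,\qquad\Delta_j\to\infty\quad(j\ge3).$$
In particular $2r_1<\Delta_{\min}$ for large $M$, and $m_j(y^*)=n_j$ by (9).

Implicit differentiation of (9) at $y^*$, with $\Delta$ fixed, gives
$$dm_j=\frac{4\xi_j}{\kappa d_j}\Big(r_1\,dy_1+r_j\,dy_j-\frac{r_1^2}4(z_1+e_j)\,dn_1\Big).$$
Summing over $j$,
$$\nabla\Phi(y^*)=\frac4\kappa y^*,\qquad\frac{\partial\Phi}{\partial n_1}(y^*)=-\frac H\kappa,\qquad\text{where }H=z_1^2+\sum_j\xi_je_j^2.\tag{12}$$
So $y^*$ is a critical point of $\Phi$ on the unit sphere.

We claim that it is the unique maximizer on $\mathbb B$ for large $M$. By the implicit function theorem, $\Delta_j^2m_j$ is smooth in $(y,r_1/\Delta_j)$, including at $r_1/\Delta_j=0$. Hence $\Phi\to\Phi_0$ in $C^2$ near $\mathbb B$, where $\Phi_0$ is the function $m_2$ for $r_1=\sqrt2$ and $\Delta_2=4$.

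Cauchy–Schwarz in (9) shows that $\Phi_0\le1$ on $\mathbb B$, with equality only at $y^\circ$. Near $y^\circ$, the level set $\{\Phi_0=1\}$ is the tangent hyperplane $y_1+y_2=\sqrt2$, and the gradient is nonzero and points outward. So the Hessian of $\Phi_0$ on the sphere at $y^\circ$ is $-\|\nabla\Phi_0(y^\circ)\|\,\mathrm{Id}$.

For large $M$, therefore, $\Phi$ is strictly geodesically concave on a fixed spherical cap around $y^\circ$. This cap contains $y^*$ and all maximizers of $\Phi$ on $\mathbb B$, which proves the claim. Fix such an $M$. Then $S=|n|$.

*Step 3: improving the plan.* Suppose first that $H<\kappa$. The maximizer is unique, so the envelope theorem and (12) give $dS/dn_1=1-H/\kappa>0$. A slightly shorter first batch yields $W(\Delta)<|n|$.

Suppose now that $H\ge\kappa$. We audit the best arm. Choose $u\in(0,z_1)$ with
$$(z_1-u)^2=\sum_j\xi_j^2(e_j+u)^2.$$
Such a $u$ exists by continuity. At $u=z_1$ the left side is smaller. At $u=0$ it is larger, because $K\ge3$ makes $z_1=\sum_j\xi_je_j$ a sum of at least two positive terms.

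Let $\rho_j=(e_j+u)^2/\varphi_j^2$. Then
$$\kappa\sum_j\rho_j=(z_1-u)^2+\sum_j\xi_j(e_j+u)^2=H+u^2\Big(1+\sum_j\xi_j\Big)>\kappa.$$
Pick $v$ with $1<v<\sum_j\rho_j$. In Lemma 11, take $h=1$, $w=\epsilon v$ and $p_j=n_j-\epsilon\rho_j$. The total length is less than $S$.

Here $\nu_1=\mu_1-z_1$ and $\nu_j=\mu_j+z_j$, so
$$E_X(\mu)=1-\tfrac\epsilon2(z_1-u)^2+\tfrac{\epsilon v}2(X-\mu_1)^2.$$
Thus $E_X(\mu)\le1$ forces $|X-\mu_1|\le z_1-u$, and in particular $X\ge\nu_1+u$.

At $\epsilon=0$, the minimum of $E_X$ over $\{\lambda_j\ge\lambda_1\}$ equals $1$. It is attained only at $\lambda_1=\lambda_j=\nu_1-e_j=\nu_j+\varphi_j$, with $\lambda_k=\nu_k$ for the other arms. For small $\epsilon$, uniformly over the allowed $X$, this minimum is therefore
$$1-\tfrac\epsilon2\rho_j\varphi_j^2+\tfrac{\epsilon v}2(X-\nu_1+e_j)^2+O(\epsilon^2)\ \ge\ 1+\tfrac\epsilon2(v-1)(e_j+u)^2+O(\epsilon^2)\ >\ 1.$$
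This holds for every $j\ge2$, so Lemma 11 gives $W(\Delta)<|n|$.

Both cases contradict (11). Hence no time-optimal algorithm exists for $K\ge3$. ∎
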